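# Random Low-Precision Neural Networks Are Robust but Hard to Certify

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robustness is much harder to verify in practice for quantized neural networks than for networks over the reals. Worst-case complexity does not explain this, since both problems are intractable. It has been open whether rounding makes *typical* networks hard to verify.

We show that it does. Consider Gaussian networks of constant depth, width $m$ and input dimension $d$, with an activation such as tanh. Over the reals, a polynomial-time verifier certifies radius nearly $d^{-1/2}$. With activations rounded to any fixed format and at least two hidden layers, the certifiable radius falls to about $r_0=1/(m\sqrt d)$, assuming that learning with errors (LWE) is hard. Below $r_0$ typically no neuron can change its value, yet the true robust radius is polynomially larger. If LWE is exponentially hard, certifying radius $Rr_0$ takes time $\exp(\tilde\Theta(R^{2/3}))$ over a polynomial range of $R$, so exhaustive enumeration is essentially optimal. We also locate the precision at which hardness begins. For wide networks, about $\frac12\log_2 d$ bits preserve robustness, whereas about $\frac12\log_2 m$ bits are necessary and sufficient to certify it efficiently.

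**Keywords:** Neural networks · Robustness verification · Quantization · Average-case complexity · Learning with errors

## 1 Introduction

**Background.** A robustness verifier proves that a classifier keeps its prediction on a ball around an input. Most verifiers reason over the reals [11, 24, 27], while deployed networks round their activations, often to a few bits. Certificates over the reals can fail for the rounded network [9, 16], and verifiers that model rounding exactly scale poorly [9, 14].

Is this difficulty inherent? Henzinger, Lechner and Žikelić [14] proved that verifying quantized networks against general bit-vector specifications is PSPACE-hard. That result does not concern robustness on a ball, which is already intractable in the worst case over the reals [17, 27]. These lower bounds also use hand-built weights. They leave open that a better algorithm could verify typical rounded networks as well as their real counterparts.

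**Key challenges.** We study networks with independent Gaussian weights, the standard average-case model in the theory of adversarial examples [2, 21]. A lower bound in this model cannot use visible gadgets. It must hide an adversarial example in weights that look Gaussian, at a distance where Gaussian networks have none.

A tight lower bound faces a second obstacle. To move the output, we need to bias each neuron of some layer by about $m^{-1/2}$. At the radius of interest, the input moves the first-layer pre-activations by only about $m^{-1}$.

**This work.** We use rounding twice. In the first layer it amplifies: a neuron close to a rounding boundary jumps by a whole step under a tiny perturbation. We group such neurons into blocks, and treat the choice of which blocks jump as a secret key.

In the second layer rounding decrypts, because a rounding error depends on the residue of the pre-activation modulo the step. We store a ciphertext in the residues of each neuron's weights. When the right blocks jump, the rounding errors of the second layer all push the output in the same direction. Without the key, the weights are indistinguishable from Gaussian ones, so an efficient sound verifier can accept neither.

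**Contributions.**

- For every fixed format and at least two hidden layers, we determine the average-case time needed to certify a given radius. Under exponential LWE, the bounds match up to logarithmic factors in the exponent. Under standard LWE, no polynomial-time verifier beats interval analysis by a factor $m^\varepsilon$ (Theorem 1, Corollary 1).
- For wide networks, we prove a threshold for efficient certification at $\frac12\log_2m\pm O(\log\log m)$ bits (Theorem 2).
- We show that the worst-case bound on rounding error is the best efficiently certifiable one, up to a constant, although the true error is polynomially smaller (§4.1).
- We show that hardness survives any efficient training of all layers that moves the parameters by a bounded amount (§4.2).

## 2 Preliminaries

Throughout, $m\to\infty$, the depth $L$ is fixed, and $m^{\Omega(1)}\le d\le m^{O(1)}$. We write $\Lambda=\ln m$, and $\|\cdot\|$ for the Euclidean or operator norm. A quantity is *negligible* if it is eventually below every inverse polynomial in $m$. An event holds *with overwhelming probability* (w.o.p.) if it fails with negligible probability. Constants $c,C>0$ may change between occurrences. They never depend on $m$, $d$, or the parameters $k,p$ below.

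### 2.1 Neural Networks

A network with activation $\sigma$ and $L$ hidden layers of width $m$ computes
$$h_0(x)=x,\qquad z_\ell=W_\ell h_{\ell-1}+b_\ell,\qquad h_\ell=\sigma(z_\ell)/\sqrt m,\qquad f(x)=\langle a,h_L(x)\rangle .$$
In a *Gaussian network*, all parameters $\theta=(W_\ell,b_\ell,a)$ are independent $N(0,1)$. Rounding enters only through $\sigma$. Weights and sums are exact, so the real and rounded networks have the same parameters.

We fix any input $x$ with $\|x\|\le1$, independent of $\theta$. The network is *robust at radius $r$* if $f(x)f(x')>0$ whenever $\|x'-x\|\le r$.

### 2.2 Verifiers

A *verifier* is an algorithm that receives $(\theta,x,r)$ and never accepts a network that is not robust at radius $r$. It *certifies radius $r$ with probability $\pi$* if it accepts a Gaussian network with probability $\pi$. Certification of other properties is defined likewise.

Algorithms may be randomized and non-uniform, and they read real numbers digit by digit. Sampling and comparisons use a number of digits polynomial in the running time, and a verifier rejects if a comparison is unresolved. This changes probabilities negligibly, so we do not mention it again.

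### 2.3 Learning With Errors

Given $n$, fix a prime $q\in[n^2,2n^2]$ and put $N=2n\lceil\log_2q\rceil$. The problem $\mathrm{LWE}_n$ is to distinguish
$$(A,\ A^\top s/q+e \bmod 1)\qquad\text{from}\qquad(A,\ u).$$
Here $A\in\mathbb Z_q^{n\times(N+1)}$, $s\in\mathbb Z_q^n$ and $u\in(\mathbb R/\mathbb Z)^{N+1}$ are uniform, and $e\sim N(0,n^{-2}I)$.

The *LWE assumption* says that every $\mathrm{poly}(n)$-time algorithm has advantage negligible in $n$. It follows from the worst-case quantum hardness of approximating the shortest vector length in a lattice within polynomial factors [23]. The *exponential LWE assumption* says that time divided by advantage is always $2^{\Omega(n)}$.

## 3 Robustness Certification Under Rounding

### 3.1 Conditions on Activation Functions

**Condition 1.** The function $\sigma:\mathbb R\to\mathbb R$ is nondecreasing and, for a constant $K\ge2$, satisfies $|\sigma|\le K$ and $\sigma(K)-\sigma(-K)\ge1/K$.

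We consider two kinds of rounded activations.

A *fixed-format activation* satisfies Condition 1, does not depend on $m$, takes finitely many values, and jumps only at rational points. The sign function is an example. So are ReLU, tanh, sigmoid and even the identity, once their argument and result are rounded to a standard fixed-point or floating-point format with saturation.

To let the precision grow, take $\rho$ satisfying Condition 1 whose derivatives of every order, including order zero, are bounded and polynomial-time computable. Examples are tanh and sigmoid. Define
$$Q_p(z)=2^{-p}\lfloor2^pz+\tfrac12\rfloor,\qquad \sigma_p=Q_p\circ\rho\circ Q_p,\qquad\sigma_\infty=\rho .$$
Then $|\sigma_p-\rho|\le C2^{-p}$. We assume that the integer $p$ exceeds a constant depending on $\rho$, so that all $\sigma_p$ satisfy Condition 1 with a common $K$. We write $f_p$ for the network with activation $\sigma_p$.

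### 3.2 Main Results

**Theorem 1.** *Consider a Gaussian network with a fixed-format activation and $L\ge2$. Let*
$$r_k=\frac{k^{3/2}}{m\sqrt d},\qquad\text{where}\quad\Lambda^{11}\le k\le\Lambda^{-4}\min\{d,\ m^{1/(2^{L-1}+1)}\}.$$

*(a) Some verifier with running time $2^{O(k\Lambda)}$ certifies radius $r_k$ with probability $1-o(1)$. In particular, the network is robust at this radius with probability $1-o(1)$.*

*(b) Suppose a verifier with running time $T$ certifies radius $r_k$ with probability $1/\mathrm{poly}(m)$. Then $\mathrm{LWE}_n$, for $n=\lfloor k/\Lambda^8\rfloor$, can be solved in time $\mathrm{poly}(T,m)$ with advantage $1/\mathrm{poly}(m)$.*

*(c) If $m\ge(d\Lambda^4)^{2^{L-1}+1}$, then with probability $1-o(1)$ the network is robust at radius $d^{-1/2}(d\Lambda^4)^{-2^{L-1}}$.*

**Corollary 1.** *In the same setting, interval analysis certifies every radius $o(1/(m\sqrt d))$ with probability $1-o(1)$. Under LWE, for every $\varepsilon>0$, no polynomial-time verifier certifies radius $m^\varepsilon/(m\sqrt d)$ with non-negligible probability. Under exponential LWE, certifying $r_k$ with probability $1/\mathrm{poly}(m)$ takes time $2^{\Omega(k/\Lambda^8)}$.*

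*Proof.* Let $w_i$ be the $i$-th row of $W_1$. The bias has bounded density, so the interval $z_{1,i}(x)\pm r\|w_i\|$ contains a jump of $\sigma$ with probability $O(r\sqrt d)$. If none of these $m$ intervals does, all later intervals are points. Also $f(x)\ne0$ w.o.p., by (F4) in Appendix A. The other claims follow from Theorem 1(b), taking $k$ to be a small power of $m$ for the polynomial-time claim. ∎

The second theorem says how much precision removes the obstruction.

**Theorem 2.** *Fix $L\ge1$ and $0<\varepsilon<\frac12$, and consider the Gaussian network $f_p$.*

*(a) If $2^p\ge\Lambda^2\sqrt d$, it is robust at radius $m^{-\varepsilon}/\sqrt d$ with probability $1-o(1)$.*

*(b) If $2^p\ge\Lambda^2\sqrt m$, including $p=\infty$, a polynomial-time verifier certifies radius $m^{-\varepsilon}/\sqrt d$ with probability $1-o(1)$.*

*(c) If $2^p\le\sqrt m/(4\Lambda^2)$, then under LWE no polynomial-time verifier certifies radius $m^\varepsilon/\sqrt m$ with non-negligible probability.*

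When $m\ge d^{1+\Omega(1)}$, removing $O(\log\log m)$ bits near $p=\frac12\log_2m$ therefore shrinks the certifiable radius by a polynomial factor. The network remains robust at the original radius.

The lower bounds are proved in §5, and the remaining parts in Appendix B. All statements are asymptotic, and we have not optimized the powers of $\Lambda$.

### 3.3 Comparison With Existing Results Over Reals

Over the reals, random networks are known to have adversarial examples at distance about $d^{-1/2}$ [2, 21]. By Theorem 2(b), certification for smooth activations reaches this scale up to a factor $m^\varepsilon$. The gaps above are therefore caused by rounding alone.

They also occur without overparameterization. Take $L=2$, $d=m$ and any fixed format. The true radius is at least $m^{-1}\Lambda^{-6}$, while efficient verifiers cannot reach $m^{-3/2+\varepsilon}$.

Earlier barriers are of a different kind. Those of [14, 17, 27] use worst-case weights, and that of [25] adds noise to a worst-case network. The convex relaxation barrier [24] concerns one family of algorithms. Ours apply to all algorithms on Gaussian weights.

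## 4 Implications of the Lower Bound

The construction behind Theorems 1 and 2 has two further consequences. Both are proved in Appendix C.

### 4.1 Certified Rounding-Error Bounds

One way to verify a rounded network is to verify the real one and add a bound on the rounding error (e.g., [22]). Worst-case bounds let all errors align, whereas in practice they largely cancel [15]. In our setting the cancellation holds on an entire ball, but it cannot be certified efficiently.

**Theorem 3.** *Fix $\varepsilon>0$, let $m^\varepsilon\sqrt d\le2^p\le\sqrt m/(4\Lambda^2)$, and put $E=\sup_{\|x'-x\|\le1}|f_p(x')-f_\infty(x')|$. There are constants $c,C>0$ such that:*

- *w.o.p., $E\le C2^{-p}\sqrt{d\Lambda}$;*
- *a polynomial-time algorithm certifies $E\le C2^{-p}\sqrt m$ w.o.p.;*
- *under LWE, no polynomial-time algorithm certifies $E\le c2^{-p}\sqrt m$ with non-negligible probability.*

### 4.2 Trained Networks

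**Theorem 4.** *Fix $\varepsilon>0$, let $m^\varepsilon\le2^p\le\sqrt m/(4\Lambda^2)$, and assume LWE. There is $c>0$ with the following property. Let a polynomial-time algorithm map $\theta$ to parameters $\tilde\theta$ with $\|\tilde\theta-\theta\|\le c2^{-p}\sqrt m$, in the Euclidean norm on all parameters. Then, for Gaussian $\theta$, every polynomial-time verifier accepts the network with parameters $\tilde\theta$ and activation $\sigma_p$ at radius $m^\varepsilon2^{-p}$ with negligible probability.*

This covers training in the kernel regime, where the distance travelled is bounded independently of the width [18], followed by quantization of the activations. It is a lower bound only: we do not claim that every such trained network is robust.

## 5 Proof of the Lower Bounds

The proof has two parts. We show that an adversarial example can be hidden in any layer whose input ranges over a large enough cube, and we then construct such cubes. We take $N$ as in §2.3, with $\Lambda^2\le n\le m$, so that $N=O(n\Lambda)$.

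**Definition 1.** A number $\omega\in[\Lambda^2/\sqrt m,\ 1/\Lambda]$ is a *step* for $\sigma$ if $\sigma$ is constant on every interval $(j\omega,(j+1)\omega)$ with $j\in\mathbb Z$.

**Definition 2.** Layer $\ell$ *has an $N$-cube of side $\lambda$ within radius $r\le1$* if a polynomial-time algorithm, given $x$ and the layers below $\ell$, outputs a vector $\bar h$ and orthonormal vectors $u_1,\dots,u_N$ with the following property. For each $\kappa\in\{0,1\}^N$, w.o.p. over those layers, some $x'$ with $\|x'-x\|\le r$ satisfies
$$h_{\ell-1}(x')=\bar h+\lambda\sum_{j=1}^N\kappa_ju_j.\tag{1}$$

**Lemma 1.** *Let $\sigma$ satisfy Condition 1 and have step $\omega$. Suppose that some layer $\ell\le L$ has an $N$-cube of side $\lambda\ge\Lambda\omega$ within radius $r$. For each $y\in\{\pm1\}$ there is a distribution $\mathcal P_y$ on parameters such that:*

*(i) W.o.p. under $\mathcal P_y$, some $x'$ with $\|x'-x\|\le r$ has $yf(x')\ge c_0\omega\sqrt m$, where $c_0=c_0(K,L)>0$.*

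*(ii) A time-$T$ test that distinguishes $\mathcal P_y$ from Gaussian parameters with advantage $1/\mathrm{poly}(m)$ yields an algorithm for $\mathrm{LWE}_n$ with time $\mathrm{poly}(T,m)$ and advantage $1/\mathrm{poly}(m)$.*

**Lemma 2.** *(a) Let $n=\lfloor\min\{m^{\varepsilon/2},\sqrt d\}\rfloor$ and $0<\omega\le m^{-\varepsilon/2}$. Then layer 1 has an $N$-cube of side $\Lambda\omega$ within radius $m^{\varepsilon/2}\omega$.*

*(b) In the setting of Theorem 1, let $n=\lfloor k/\Lambda^8\rfloor$. Then layer 2 has an $N$-cube of side at least $2\Lambda^3/\sqrt m$ within radius $r_k$.*

*Proof of Theorems 1(b) and 2(c).* Suppose a verifier accepts with probability $\pi$. For some $y$, the event "the verifier accepts and $yf(x)<0$" has probability at least $\pi/2$ under Gaussian parameters. If Lemma 1 applies, soundness and part (i) make this event negligible under $\mathcal P_y$. Part (ii) then gives an LWE algorithm.

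For Theorem 1(b), all jumps lie in $D^{-1}\mathbb Z$ for a fixed integer $D$. Choose an integer $j$ with $\omega=1/(Dj)\in[\Lambda^2/\sqrt m,\,2\Lambda^2/\sqrt m]$, and use Lemma 2(b).

For Theorem 2(c), let $\omega$ be a power of two in the same interval. The jumps of $\sigma_p$ lie in $2^{-p-1}\mathbb Z\subseteq\omega\mathbb Z$. Use Lemma 2(a), noting that $m^{\varepsilon/2}\omega\le m^\varepsilon/\sqrt m$ and $m=\mathrm{poly}(n)$. ∎

### 5.1 Proof of Lemma 1

We first compute how a prescribed residue biases one neuron. Let $\varphi$ be the standard normal density and put $\bar\sigma(\mu)=\int\sigma(t)\varphi(t-\mu)\,dt$. Then $\bar\sigma'(\mu)=\int\varphi(t-\mu)\,d\sigma(t)$, and Condition 1 gives
$$0\le\bar\sigma'\le K,\qquad|\bar\sigma''|\le K,\qquad\bar\sigma'(\mu)\ge c\ \text{ for }|\mu|\le2K.\tag{2}$$

**Lemma 3.** *Let $\omega$ be a step and $\alpha\in(0,1)$. Let $Z$ take the value $\omega(j+\alpha)$, for $j\in\mathbb Z$, with probability proportional to $\varphi(\omega(j+\alpha)-\mu)$. Then, uniformly in $\mu$ and $\alpha$,*
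$$\mathbb E\,\sigma(Z)=\bar\sigma(\mu)+\omega(\tfrac12-\alpha)\bar\sigma'(\mu)+O(\omega^2).$$

*Proof.* Put $\mu'=\mu+\omega(\frac12-\alpha)$ and $I_j=(j\omega,(j+1)\omega)$. The midpoint rule gives
$$\Big|\int_{I_j}\varphi(t-\mu')\,dt-\omega\,\varphi(\omega(j+\alpha)-\mu)\Big|\le\frac{\omega^2}8\int_{I_j}|\varphi''(t-\mu')|\,dt .$$
Summing over $j$ shows that the weights $\omega\varphi(\omega(j+\alpha)-\mu)$ total $1+O(\omega^2)$. Since $\sigma$ is bounded and constant on each $I_j$, it also gives $\mathbb E\,\sigma(Z)=\bar\sigma(\mu')+O(\omega^2)$. Expand $\bar\sigma$ at $\mu$ using (2). ∎

**Construction.** Sample all layers other than $\ell$, and the vector $a$, from the Gaussian distribution. Compute the cube from the lower layers. From the upper layers define
$$v_L=a,\qquad v_{j-1}=W_j^\top v_j/\|v_j\|\quad(\ell<j\le L),\qquad\xi_i=y\,\mathrm{sign}(v_{\ell,i}).$$

Given residues $\gamma=(\gamma_0,\dots,\gamma_N)\in(\mathbb R/\mathbb Z)^{N+1}$, the procedure $\mathrm{Lift}(\gamma)$ samples a neuron $(w,b)$ in three steps.

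1. For $j=1,\dots,N$, independently draw $\langle w,u_j\rangle$ from $N(0,1)$ conditioned on $\lambda\langle w,u_j\rangle/\omega\equiv\gamma_j\pmod1$.
2. Draw the component of $w$ orthogonal to all $u_j$ as a standard Gaussian.
3. Draw $b$ from $N(0,1)$ conditioned on $(\langle w,\bar h\rangle+b)/\omega\equiv\gamma_0\pmod1$.

Both $\lambda/\omega$ and $1/\omega$ are at least $\Lambda$. By (F1), the lift of a uniform $\gamma$ is within negligible total variation distance of a Gaussian neuron.

Draw $A\in\mathbb Z_q^{n\times N}$ and $\kappa\in\{0,1\}^N$ uniformly. For each $i\le m$, independently draw a uniform $s_i\in\mathbb Z_q^n$ and $(e_{i0},e_i)\sim N(0,n^{-2}I_{N+1})$. Set, modulo 1,
$$\gamma_{i0}=-\frac{\langle A\kappa,s_i\rangle}q+e_{i0}+\frac12-\frac{\xi_i}4,\qquad(\gamma_{i1},\dots,\gamma_{iN})=\frac{A^\top s_i}q+e_i .$$
This is a dual-Regev encryption of $\xi_i$ with secret key $\kappa$ [8]. Let neuron $i$ of layer $\ell$ be $(w_i,b_i)=\mathrm{Lift}(\gamma_i)$. This defines $\mathcal P_y$.

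**Indistinguishability.** The parameters depend on $\kappa$ only through $A\kappa$. By (F2), replacing $-A\kappa$ with a uniform vector $a_0$ changes their law negligibly. Each $\gamma_i$ is then a known shift of an LWE vector for the matrix $[a_0\,|\,A]$, with its own secret $s_i$.

Replace $\gamma_1,\dots,\gamma_m$ by uniform vectors, one at a time. An LWE challenge can be embedded in any one replacement, because everything else can be sampled given the matrix. The last hybrid is negligibly far from Gaussian parameters. The reduction loses a factor $m$ in advantage, which proves (ii).

**The signal in layer $\ell$.** W.o.p. there is an $x'$ satisfying (1) for the key $\kappa$. Fix it as a function of $\kappa$ and the lower layers, and evaluate all layers at $x'$. Put $S_j=\langle v_j,h_j\rangle$, so that $S_L=f(x')$. By (1) and the construction,
$$\frac{z_{\ell,i}}\omega\equiv\gamma_{i0}+\sum_{j=1}^N\kappa_j\gamma_{ij}\equiv\frac12-\frac{\xi_i}4+\eta_i\pmod1,\qquad\eta_i=e_{i0}+\langle\kappa,e_i\rangle.\tag{3}$$
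Let $\alpha_i$ be this residue, which lies in $(0,1)$ almost surely. Then $|\alpha_i-\frac12+\frac{\xi_i}4|\le3|\eta_i|$, and $\mathbb E|\eta_i|\le\sqrt{N+1}/n=o(1)$.

Condition on $A$, $\kappa$, $a$ and all other layers. The neurons of layer $\ell$ are now independent. The variables $\mu_i=\langle w_i,h_{\ell-1}\rangle$ have a common law, because $\xi_i$ affects only the bias. By (F1) and $\|h_{\ell-1}\|\le K$, we have $\mathbb E\mu_i^2\le2K^2$. Hence $|\mu_i|\le2K$ with probability at least $\frac12$, and (2) gives $\mathbb E\bar\sigma'(\mu_i)\ge c$.

Given also $w_i$, $s_i$ and the errors, $z_{\ell,i}$ has the law in Lemma 3 with parameters $\mu_i,\alpha_i$. Therefore
$$\mathbb E\,\sigma(z_{\ell,i})=\mathbb E\bar\sigma(\mu_1)+\frac{\xi_i\omega}4\,\mathbb E\bar\sigma'(\mu_1)+o(\omega).$$

The vector $v_\ell$ is standard Gaussian. So w.o.p. $|\sum_iv_{\ell,i}|\le\Lambda\sqrt m$, $\sum_i|v_{\ell,i}|\ge m/2$ and $\|v_\ell\|\le2\sqrt m$. Multiply the last display by $yv_{\ell,i}/\sqrt m$, sum over $i$, and apply Hoeffding's inequality. Since $\omega\sqrt m\ge\Lambda^2$, w.o.p.
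$$yS_\ell\ge c\,\omega\sqrt m-C\Lambda\ge c'\omega\sqrt m.\tag{4}$$

**Propagation to the output.** Write $\hat v_j=v_j/\|v_j\|$. By rotational invariance, the upper layers can be generated as
$$W_j=\hat v_jv_{j-1}^\top+(I-\hat v_j\hat v_j^\top)G_j\qquad(\ell<j\le L),$$
where $v_\ell,\dots,v_L$, the matrices $G_j$ and the biases $b_j$ are independent standard Gaussians. The planted layer depends on these only through $v_\ell$. Hence $(v_j,G_j,b_j)$ is independent of $(h_{j-1},S_{j-1})$, and we condition on the latter pair. We have
$$z_j=\zeta+tv_j,\qquad\zeta=G_jh_{j-1}+b_j,\qquad t=\frac{S_{j-1}-\langle\hat v_j,G_jh_{j-1}\rangle}{\|v_j\|}.$$

Suppose $yS_{j-1}\ge H$, where $H=c\,\omega\sqrt m$. W.o.p. $|\langle\hat v_j,G_jh_{j-1}\rangle|\le K\Lambda\le H/2$ and $\|v_j\|\le2\sqrt m$. Then $yt\ge t_0:=H/(4\sqrt m)$. The function
$$F(\tau)=m^{-1/2}\sum_iv_{j,i}\,\sigma(\zeta_i+\tau v_{j,i})$$
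is nondecreasing because $\sigma$ is. Thus $yS_j=yF(t)\ge yF(yt_0)$.

The summands of $F(yt_0)$ are i.i.d. and bounded by $K|v_{j,i}|$, so they are subgaussian. The variable $Z=\zeta_i+yt_0v_{j,i}$ is a centered Gaussian with variance in $[1,K^2+2]$, and
$$y\,\mathbb E[v_{j,i}\sigma(Z)]=\frac{t_0}{\operatorname{Var}Z}\,\mathbb E\big[Z(\sigma(Z)-\sigma(-Z));\,Z>0\big]\ge\frac{t_0\Pr[Z\ge K]}{\operatorname{Var}Z}\ge ct_0 .$$
So w.o.p. $yS_j\ge cH-\Lambda\ge c'H$. Starting from (4) and applying this step $L-\ell$ times proves (i). ∎

### 5.2 Proof of Lemma 2

For (a), take $\bar h=x$ and let $u_j$ be the $j$-th coordinate vector. This works because $N\le d$ and $\Lambda\sqrt N\le m^{\varepsilon/2}$.

For (b), fix a jump point $t_*$ of $\sigma$, with left limit $\sigma_-$ and right limit $\sigma_-+J$. Put
$$B=\lceil4\Lambda^6/J^2\rceil,\qquad k'=NB=O(k/\Lambda),\qquad\tau=C_0k'/m=o(1).$$
Let $I$ be the set of first-layer neurons whose pre-activation at $x$ is within $\tau$ of some jump. These pre-activations are i.i.d. centered Gaussians with variance in $[1,2]$. For a large constant $C_0$, Chernoff bounds show that w.o.p. $|I|=O(k')$ and at least $k'$ of them are within $\tau$ of $t_*$.

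Split $k'$ such neurons into blocks $I_1,\dots,I_N$ of size $B$. Let $\bar h$ be $h_1(x)$ with these coordinates set to $\sigma_-/\sqrt m$. Take
$$u_j=\mathbf 1_{I_j}/\sqrt B,\qquad\lambda=J\sqrt{B/m}\ge2\Lambda^3/\sqrt m .$$

Fix $\kappa$ and a $(d-1)$-dimensional subspace $V$ orthogonal to $x$. With $w_i$ the rows of $W_1$, let $\delta\in V$ be the shortest solution of
$$\langle w_i,\delta\rangle=\begin{cases}t_*+(2\kappa_j-1)\tau-z_{1,i}(x)&\text{if }i\in I_j,\\0&\text{for all other }i\in I.\end{cases}$$
The right-hand side has norm at most $2\tau\sqrt{k'}$. The projections of the $w_i$ onto $V$ are standard Gaussians independent of $z_1(x)$. Since $|I|=o(d)$, (F3) shows that w.o.p. the system has least singular value at least $\sqrt d/2$. Hence
$$\|\delta\|\le4\tau\sqrt{k'/d}=O(r_k\Lambda^{-3/2})\le r_k .$$

For $i\notin I$, the variable $\langle w_i,\delta\rangle$ is conditionally $N(0,\|\delta\|^2)$. W.o.p. all these variables are at most $\Lambda\|\delta\|$ in absolute value. This is less than $\tau$, because $k'\le d/\Lambda^4$.

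Thus, at $x'=x+\delta$, no neuron outside the blocks changes its value. Each neuron of $I_j$ has the value $\sigma_-+\kappa_jJ$. This is (1). ∎

## 6 Related Work

**Verification under finite precision.** Giacobbe, Henzinger and Lechner [9] show that robustness is not monotone in the number of bits. Bit-exact verification is studied further in [14]. Rounding has been used to attack certificates [16], and Lipschitz certificates have been made sound for it [22]. To our knowledge, no average-case lower bound for verifying rounded networks was known. The amplification of small perturbations by quantized layers was observed in [19], and signal propagation in random quantized networks is analyzed in [3].

**Hidden structure in Gaussian weights.** The closest work is that of Goldwasser, Kim, Vaikuntanathan and Zamir [10], who observe that undetectable backdoors obstruct certification. Their white-box constructions have one hidden layer and use exact arithmetic. As noted in [4], their lattice-based trigger can be outperformed without the key, so it does not separate the true radius from the certifiable one. The backdoors of [4] map distant inputs to close outputs and do not concern local robustness.

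Several of our ingredients are known. Planting is an established route to hardness of certification [1]. The encryption scheme is from [8]. Gaussian vectors with hidden periodic structure come from continuous LWE [5], and the lifting of residues to Gaussians follows [12]. The correlation between a threshold and a hidden periodic signal underlies hardness results for agnostic learning [7, 26]. What we add is the use of first-layer rounding to carry the key, the propagation of the planted bias through rounded layers, and the matching upper bounds.

## A Preliminaries for the Appendix

We use four standard facts.

**(F1)** Let $g\sim N(0,1)$ and $t\ge\Lambda$. The density of $tg\bmod1$ differs negligibly from 1. Conditioned on any value of $tg\bmod 1$, the first two moments of $g$ differ negligibly from 0 and 1. By Poisson summation, all three errors are $O(t^2e^{-2\pi^2t^2})$.

**(F2)** For uniform $A\in\mathbb Z_q^{n\times N}$ and $\kappa\in\{0,1\}^N$, the pair $(A,A\kappa)$ is within total variation distance $\sqrt{q^n/2^N}\le q^{-n/2}$ of uniform. This is the leftover hash lemma [13].

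**(F3)** For $j\le d$, all singular values of a standard Gaussian $j\times d$ matrix lie in $\sqrt d\pm(\sqrt j+t)$, except with probability $2e^{-t^2/2}$ [6]. In particular, w.o.p.
$$\|W_\ell\|\le3\sqrt m\ \ (2\le\ell\le L),\qquad\|a\|\le2\sqrt m.\tag{5}$$

**(F4)** Under Condition 1, each neuron in the last layer of a Gaussian network has $|\sigma(z_{L,i})|\ge1/(2K)$ with probability at least $c$, independently given the earlier layers. So $\|h_L(x)\|\ge c$ w.o.p. Since $f(x)$ is conditionally $N(0,\|h_L(x)\|^2)$, it is nonzero w.o.p., and $|f(x)|>1/\Lambda$ with probability $1-o(1)$.

## B Proofs of the Results in §3

### B.1 Proof of Theorem 1(a) and (c)

**Lemma 4.** *Let $\sigma$ be a fixed-format activation, and fix the first layer. Let $\mathcal H$ be a set of at most $e^s$ vectors with entries in $\sigma(\mathbb R)/\sqrt m$, each differing from $h_1(x)$ in at most $\beta m$ coordinates. Suppose $\beta\le1$ and $\Lambda^2\le s\le m\sqrt\beta$. Then w.o.p., replacing $h_1(x)$ by any member of $\mathcal H$ changes the output by $O\big((s\beta^{2^{1-L}})^{1/2}\big)$.*

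*Proof.* Put $\beta_\ell=\beta^{2^{1-\ell}}$ and fix a member of $\mathcal H$. Suppose $O(\beta_\ell m)$ neurons change in layer $\ell$. Then $h_\ell$ changes by a vector $\Delta$ of norm $O(\sqrt{\beta_\ell})=O(\beta_{\ell+1})$.

A neuron $(w,b)$ of the next layer changes only if a jump lies between its two pre-activations. As $b$ has bounded density, this has probability $O(\mathbb E|\langle w,\Delta\rangle|)=O(\beta_{\ell+1})$, independently across neurons. By a Chernoff bound, $O(\beta_{\ell+1}m)$ neurons change, except with probability $e^{-2\beta_{\ell+1}m}\le e^{-2s}$.

Finally, the change in the output is conditionally Gaussian with variance $O(\beta_L)$. It is therefore $O(\sqrt{s\beta_L})$, except with probability $e^{-2s}$. Take a union bound over $\mathcal H$. ∎

*Proof of (a).* Let $j=\lceil C_1k\rceil$ and $\tau=c_1j/m$, where $c_1$ is a small constant and $C_1^3=9/c_1^2$. The verifier accepts if three checks pass.

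1. At most $j/2$ entries of $z_1(x)$ are within $\tau$ of a jump.
2. Every submatrix formed by $j$ rows of $W_1$ has norm at most $2\sqrt d$.
3. Every way of changing the values of at most $j$ first-layer neurons leaves the output nonzero and of the same sign.

Enumeration performs these checks in time $m^{O(j)}=2^{O(k\Lambda)}$.

For soundness, suppose that some $\delta$ with $\|\delta\|\le r_k$ changes $j$ first-layer neurons. By check 1, at least $j/2$ of their pre-activations move by more than $\tau$. Check 2 then gives $j\tau^2/2\le4dr_k^2$, that is, $c_1^2j^3\le8k^3$. This contradicts the choice of $C_1$. So check 3 covers the whole ball.

Check 1 passes w.o.p. by a Chernoff bound, as $c_1$ is small. Check 2 passes w.o.p. by (F3) with $t=2\sqrt{j\Lambda}$ and a union bound over at most $m^j$ submatrices, since $j\Lambda=o(d)$.

For check 3, apply Lemma 4 with $\beta=j/m$ and $s=\Theta(k\Lambda)$. The upper bound on $k$ gives $k(k/m)^{2^{1-L}}\le\Lambda^{-4}$. So the output changes by $O(\Lambda^{-3/2})$, and (F4) finishes the proof. ∎

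*Proof of (c).* Let $\beta=(d\Lambda^4)^{-2^{L-1}}$, so that $\beta m\ge d\Lambda^4$. Each first-layer neuron can change within radius $\beta/\sqrt d$ with probability $O(\beta)$, independently. So w.o.p. only $O(\beta m)$ of them can change.

The map $h_1$ is constant on each face of an arrangement of $O(m)$ hyperplanes in $\mathbb R^d$. It therefore takes $e^{O(d\Lambda)}$ values. Lemma 4 bounds the change in the output by $O(\Lambda^{-3/2})$, and (F4) applies. ∎

### B.2 Proof of Theorem 2(a) and (b)

The first lemma uses Taylor models [20].

**Lemma 5.** *For every $\varepsilon>0$ there is a polynomial-time test that Gaussian parameters pass w.o.p. and that implies $|f_\infty(x+\delta)-f_\infty(x)|\le m^{-\varepsilon/2}$ for all $\|\delta\|\le m^{-\varepsilon}/\sqrt d$.*

*Proof.* Let $M=\lceil L/\varepsilon\rceil+1$, and regard the output as a pre-activation of layer $L+1$. Compute the Taylor polynomial at $x$, of degree less than $M$, of every pre-activation. These have $\mathrm{poly}(m)$ coefficients in total. Test that, in absolute value, all weights are at most $\Lambda$ and all nonconstant coefficients are at most $\Lambda^C$.

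The test passes w.o.p. for a suitable $C$, by induction on the layers. In layer 1 the nonconstant coefficients are weights. If those of layer $\ell$ are $\Lambda^{O(1)}$, then by the chain rule so are those of each $\rho(z_{\ell,i})$. Each coefficient in layer $\ell+1$ is then conditionally Gaussian with variance $\Lambda^{O(1)}$.

Now suppose the test passes. Since $\|\delta\|_1\le m^{-\varepsilon}$, the monomials in $\delta$ of degree $j$ have total absolute value at most $m^{-\varepsilon j}$. Let $e_\ell$ be the largest error on the ball of a Taylor polynomial in layer $\ell$, so that $e_1=0$.

Let $z$ be a pre-activation in layer $\ell$, with Taylor polynomial $P$. Then $|P(\delta)-P(0)|\le\Lambda^{O(1)}m^{-\varepsilon}$, and
$$\rho(z(x+\delta))=\sum_{j<M}\frac{\rho^{(j)}(P(0))}{j!}\,(P(\delta)-P(0))^j+O\big(e_\ell+\Lambda^{O(1)}m^{-\varepsilon M}\big).$$
The sum is a polynomial of bounded degree with coefficients $\Lambda^{O(1)}$. Its terms of degree less than $M$ form the Taylor polynomial of $\rho\circ z$. Its other terms total at most $\Lambda^{O(1)}m^{-\varepsilon M}$.

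The next affine map multiplies errors by at most $\Lambda\sqrt m$. Hence $e_{L+1}\le\Lambda^{O(1)}m^{L/2-\varepsilon M}$, and the output varies by at most $\Lambda^{O(1)}m^{-\varepsilon}\le m^{-\varepsilon/2}$. ∎

**Lemma 6.** *If (5) holds, then $|f_p-f_\infty|\le C2^{-p}\sqrt m$ everywhere. If $2^p\le m$, then w.o.p. $|f_p-f_\infty|\le C2^{-p}\sqrt{d\Lambda}$ on the unit ball around $x$.*

*Proof.* Let $\Delta_\ell(x')$ be the difference between the two versions of $h_\ell(x')$. Then $\|\Delta_1\|\le C2^{-p}$, and (5) gives $\|\Delta_{\ell+1}\|\le C\|\Delta_\ell\|+C2^{-p}$. So $\|\Delta_L\|\le C2^{-p}$, and the first claim follows by Cauchy–Schwarz.

For the second claim, $\sigma_p$ has $O(2^p)=O(m)$ jumps. By the arrangement bound used in §B.1, the rounded $h_L$ takes $e^{O(d\Lambda)}$ values. The exact $h_L$ is w.o.p. $\mathrm{poly}(m)$-Lipschitz, so its image of the ball has an $m^{-2}$-net of size $e^{O(d\Lambda)}$.

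Thus every $\Delta_L(x')$ is within $m^{-2}$ of one of $e^{O(d\Lambda)}$ vectors of norm $O(2^{-p})$. These vectors do not depend on $a$. A Gaussian tail bound for their inner products with $a$, followed by a union bound, proves the claim. ∎

For Theorem 2(a), Lemma 6 bounds $|f_p-f_\infty|$ on the ball by $O(\Lambda^{-3/2})$. Here we use its first claim if $2^p>m$ and its second otherwise. Combine this with Lemma 5 and with (F4) for $f_\infty$.

For Theorem 2(b), the verifier runs the test of Lemma 5 and checks both (5) and $|f_\infty(x)|>1/\Lambda$. These checks pass with probability $1-o(1)$. They imply robustness, because $m^{-\varepsilon/2}+C\Lambda^{-2}<1/\Lambda$. ∎

## C Proofs of the Results in §4

In both proofs, put $U=2^{-p}\sqrt m\ge4\Lambda^2$. We apply Lemmas 1 and 2(a) with the step $\omega=2^{-p-1}$. Under $\mathcal P_y$, w.o.p. the planted point $x'$ satisfies
$$\|x'-x\|\le m^{\varepsilon/2}2^{-p},\qquad yf_p(x')\ge c_0U/2.\tag{6}$$

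### C.1 Proof of Theorem 3

The first two claims follow from Lemma 6, since (5) can be checked in polynomial time.

Suppose a polynomial-time algorithm certifies $E\le c_0U/4$ with non-negligible probability. Consider the event that it accepts, that the test of Lemma 5 with parameter $\varepsilon/2$ passes, and that $|f_\infty(x)|\le K\Lambda$. This event is efficiently testable and has non-negligible probability under Gaussian parameters.

On this event, $|f_p|\le K\Lambda+1+c_0U/4<c_0U/2$ within radius $m^{-\varepsilon/2}/\sqrt d$. That radius is at least $m^{\varepsilon/2}2^{-p}$. By (6), the event is negligible under $\mathcal P_{+1}$. By Lemma 1(ii), this contradicts LWE. ∎

### C.2 Proof of Theorem 4

We show that, w.o.p. under $\mathcal P_y$, every $\tilde\theta$ with $\|\tilde\theta-\theta\|\le cU$ still has output of sign $y$ at $x'$. The distinguishing argument of §5 then applies, with the training algorithm run before the verifier.

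Fix a constant $\nu\in(0,\frac1{16})$. We claim that w.o.p. each layer has at most $C\nu m$ pre-activations at $x'$ within $\nu2^{-p}$ of $\omega\mathbb Z$, where $C$ is absolute. In layer 1, by (3), this closeness requires $|\eta_i|\ge\frac18$, which has probability $o(1)$. In later layers it has probability $O(\nu)$ by (F1), because their biases are fresh Gaussians. In both cases the events are conditionally independent across neurons, so a Chernoff bound proves the claim. The upper layers are Gaussian, so (5) also holds w.o.p.

Mark the quantities of the trained network with a tilde. Suppose $\|\tilde z_j-z_j\|\le\beta U$ for a small constant $\beta\ge c$, and take $\nu=\beta^{2/3}$. At most $\beta^2m/\nu^2=\nu m$ pre-activations move by more than $\nu2^{-p}$. By the claim, only $O(\nu m)$ neurons change their value. Each changes by at most $C(|\tilde z_{j,i}-z_{j,i}|+2^{-p})$. Hence
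$$\sqrt m\,\|\tilde h_j-h_j\|\le C(\beta+\sqrt\nu)\,U\le C\beta^{1/3}U .$$
By (5), the next pre-activation vector, or the output if $j=L$, changes by at most $C\beta^{1/3}U+(K+1)cU\le C'\beta^{1/3}U$.

Initially $\|\tilde z_1-z_1\|\le3cU$. After $L$ steps, the output has changed by at most $Cc^{3^{-L}}U$. For small enough $c$ this is less than $c_0U/2$, so the sign in (6) is preserved. ∎
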